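\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Zeroth-Order Stochastic Convex Optimization\\ via Probing of the Posterior Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a bounded convex function on an arbitrary convex body in $\mathbb{R}^n$ can be minimized to accuracy $\epsilon$ from $\tO(n^{13/5}\epsilon^{-2})$ noisy values. The best previous exponent was $2+1/\sqrt2\approx2.707$, and no exponent below $5/2$ is possible. The method follows the posterior mean of a minimizer, and uses random walks to run those experiments that are expected to move it. Our main structural result is that a posterior mean probed in this way cannot travel far in new directions.
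\end{abstract}

\section{Introduction}

An unknown convex function $f$ maps a known convex body $K\subset\mathbb{R}^n$ to $[0,1]$. A query at $x\in K$ returns $f(x)$ plus independent noise. How many queries does it take to find an $\epsilon$-minimizer, when nothing else is assumed about $f$ or $K$?

\citet{LNR} obtained $\tO(n^{14}\epsilon^{-2})$ by a random walk on the epigraph, against the lower bound $\Omega(n^2\epsilon^{-2})$ of \citet{Shamir}, and suggested that random walks could narrow the gap.\footnote{Here $\tO(\cdot)$ hides a fixed power of $L=\log(10n/\epsilon)$.} The exponent dropped to $7.5$ \citep{BLNR}, and Newton methods later reached $3$ \citep{FHLM}. \citet{BEL} had conjectured that $3$ is optimal, and for losses that change over time the corresponding regret $n^{3/2}\sqrt T$ is now attained \citep{BJLR}. For a fixed function the conjecture is false. \citet{RH} proved the lower bound $\Omega(n^{5/2}\epsilon^{-2})$ on the ball for $\epsilon\lesssim n^{-1/4}$. \citet{ODG} extended it to every body and gave the best upper bound to date, $\tO(n^{2+1/\sqrt2}\epsilon^{-2})$.

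We prove the bound $\tO(n^{13/5}\epsilon^{-2})$ on every convex body (Theorem~\ref{main}). In other words, the suboptimality after $T$ queries is $\tO(n^{13/10}T^{-1/2})$. This removes more than half of the remaining gap in the exponent. It does not close the gap, since a factor $n^{1/10}$ is left. The result concerns queries only: our algorithm computes exact posteriors and is not efficient.

Here is an outline. As in \citet{ODG}, we first learn coordinates in which a coarse sublevel set has Gaussian width $\tO(n)$. We then use a coarse smoothing $V$ of $f$, which is cheap to query, and a fine smoothing $U$, which is expensive. By the minimax theorem we may assume that $f$ has a known prior, so the posterior mean $\mu$ of a near-minimizer $x^*$ is a martingale. Any vector that we can estimate without bias is either almost uncorrelated with $x^*-\mu$, or estimating it moves $\mu$. We therefore keep running cheap experiments on $V$ for as long as one of them is expected to move $\mu$. When none is, we can update a linear minorant of $V$ at almost no loss. Such minorants show that each new direction taken by $\mu$ uses up part of the Gaussian width. A general martingale in a ball of radius $n$ can travel a distance $n\sqrt k$ in $k$ steps. Ours travels only $\tO(n)$ in $n^{2/5}$ steps, in a metric that is dilated along the directions already taken (Theorem~\ref{travel}). This lets an accelerated method for $U$, steered by $\mu$, finish in $\tO(n^{2/5})$ rounds.

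The coarse map, the two scales and the accelerated pass on a soft Moreau envelope are due to \citet{ODG}. Bayesian reductions for convex bandits go back to \citet{BDKP}. We also borrow Gaussian perturbation of potentials \citep{ALST}, space dilation \citep{Shor}, gradient differences with shared randomness \citep{SARAH}, synchronous coupling \citep{DM}, and the analysis of acceleration under noise \citep{Lan}. What is new is the probing rule, the travel bound, and their use in Section~\ref{sec:opt}. Models with two values per noise sample \citep{Duchi} are much easier, and we do not consider them.

\section{Notation and Reductions}

We write $\|x\|_M^2=x^\top Mx$, $\mathbb{B}$ for the unit ball, $\|\cdot\|_S$ for the gauge of $S$, and $V^*$ for the convex conjugate of $V$. The vector $Z$ is standard Gaussian, $w(S)=\E\sup_{x\in S}\ip Zx$, and $C,C_0,C_1$ are universal constants. The noise is centered and sub-Gaussian with variance proxy one. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $e^{-CL}$, where $C$ can be made as large as needed. All our random variables have moments polynomial in $n/\epsilon$, so we drop such failures from expectations.

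Theorem 1 of \citet{ODG} gives the bounds $O(n^2\epsilon^{-4})$ and $\tO(n^3\epsilon^{-2})$. Hence we may assume that $\epsilon\le n^{-3/10}$ and that $n$ exceeds any fixed power of $L$. Put
\[
s=n^{-1/5},\qquad h=\epsilon/s\le n^{-1/10},\qquad b=n/h .
\]
One \emph{unit} of cost is $b^2$ queries, so our budget is $\tO(n)$ units.

It suffices to reach error $\tO(\epsilon)$ with constant probability, since we can repeat and compare the candidates. Clipping a response at $O(\sqrt L)$, rescaling and rounding at random turns it into a bit. So we assume that a query returns a Bernoulli variable with mean $f(x)$. Finally, put the centroid of $K$ at the origin and replace $f$ by $\frac13f+\frac2{3\epsilon}(\|x\|_K-1+\epsilon)_+$. The minimum $f^*$ is then attained, and $S=\{f\le f^*+12h\}$ lies in $(1-\epsilon/4)K$.

The next lemma is from \citet[Lemmas 10 and 46, summarized in their Section 4.1]{ODG}.

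\begin{lemma}[Coarse Map]\label{map}
There is a convex $e:\mathbb{R}^n\to\mathbb{R}$ that agrees with $f$ on a slightly smaller copy of $K$ and has the following property. With $\tO(n^3/h^2)$ queries one finds a point $m$ and a matrix $Q\succ0$ such that, with constant probability,
\[
\E\, e(m+QZ)\le\min e+h,\qquad w\big(\{z:e(m+Qz)\le\min e+12h\}\big)\le\tO(n).
\]
\end{lemma}

The size of the copy is set by a working accuracy that enters the cost only through logarithms. We choose it so that the copy contains a neighborhood of $S$. Then $\min e=f^*$, and the sublevel set in the lemma is $S$. In the coordinates $z$ this set has Gaussian measure at least $11/12$. By Borell's lemma, after a dilation by $O(L)$ we have coordinates in which
\begin{equation}\label{position}
f(0)\le f^*+h,\qquad 2\mathbb{B}\subseteq S\subseteq R\mathbb{B},\qquad P(2Z\in S)\ge1-\epsilon,\qquad w(S)\le R,
\end{equation}
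where $n\le R\le\tO(n)$. We keep these coordinates. Let $K_1$ be the intersection of $R\mathbb{B}$ with the image of $(1-\epsilon/8)K$. The function $q=(1-f/2)\mathbf 1_{K_1}$ is log-concave, and one query flips a coin with bias $q(x)$. With $q^*=\max q$, define
\[
V(x)=-b\log\frac{\E\, q((x+Z)/2)}{q^*},\qquad U(x)=-\frac n\epsilon\log\frac{\E\, q(x+sZ)}{q^*}.
\]
Both are nonnegative, and both are convex by Pr\'ekopa's theorem. The \emph{target} is $x^*=(1-s)x^\circ\in S$, where $x^\circ$ minimizes $f$.

The functions satisfying \eqref{position} are uniformly Lipschitz on $K_1$, so they have a finite net in the supremum norm at any precision. By the minimax theorem it is enough to succeed when $f$ is drawn from an arbitrary known prior on such a net. Let $\cF$ denote the current history, including our own randomness, and let $\mu=\E[x^*\mid\cF]$. An \emph{experiment} is a batch of queries, and $\Delta$ denotes the change in $\mu$ that it causes. Since $\mu$ is a martingale, $\E\sum\|\Delta\|^2\le R^2$. If an experiment reveals an unbiased estimate $\hat v$ of a vector $v$ that depends on $f$, then
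\begin{equation}\label{identity}
\E[\ip v{x^*-\mu}\mid\cF]=\E[\ip{\hat v}{x^*-\mu}\mid\cF]=\E[\ip{\hat v}\Delta\mid\cF].
\end{equation}

\begin{lemma}[The Two Smoothings]\label{smooth}
\begin{itemize}
\item[(a)] $V\le C_0n$ on $S+\mathbb{B}$, and $U(x^*)\le C_0n$.
\item[(b)] $V(x)\ge2n\|x\|_S-Cn$ and $V(x)\ge\frac b2(\|x\|-2R)_+^2$. For a known $\sigma\le1$ with $1/\sigma=\tO(1)$, both $\E V^*(\sigma Z)$ and $\E V^*(2\sigma Z)$ are at most $Cn$.
\item[(c)] If $y$ is a convex combination of posterior means, then $V(y)\le b$ and $U(y)\le n/\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose $2Z\in S$. Then $(x+Z)/2\in S$ for $x\in S+\mathbb{B}$, and $f(x^*+sZ)\le f^*+12sh$.

(b) By convexity $f(y)-f^*\ge11h\|y\|_S$ on $K\setminus S$. So $q(y)/q^*\le\exp(5h-5h\ip\ell y)$ for all $y$ and all $\ell$ in the polar of $S$, where $\|\ell\|\le1/2$. Integrating gives the first bound. The second follows from $K_1\subseteq R\mathbb{B}$. Thus $V^*(\theta)\le Cn$ whenever $\sup_{x\in S}\ip\theta x\le2n$, and $V^*$ grows at most quadratically. For a suitable $\sigma$, this condition holds w.h.p.\ at $\theta=2\sigma Z$.

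(c) The known log-concave functions $P((y+Z)/2\in K_1)$ and $P(y+sZ\in K_1)$ are at least $1-\epsilon$ at every possible target, and $q\ge1/2$ on $K_1$.
\end{proof}

\section{Random Walk Driven by a Coin}

Write $V=bF$. This section applies equally to $x\mapsto U(sx)$, with $n/\epsilon$ in place of $b$. For $M\succ0$ let
\[
V_M(p)=-\log\E\, e^{-V(p+M^{1/2}Z)},\qquad \pi(dx)\propto\exp\big(-V(x)-\tfrac12\|x-p\|_{M^{-1}}^2\big)dx,
\]
and let $\bar x$ be the mean of $\pi$. The envelope $V_M$ is convex, with gradient $M^{-1}(p-\bar x)$ and Hessian $M^{-1}-M^{-1}\Cov(\pi)M^{-1}$. In particular $\|\nabla V_M\|_M^2\le2V_M$. For polynomially bounded $M$, the Gibbs variational formula and integration by parts give
\begin{gather}
0\le V_M(p)-\min_x\big\{V(x)+\tfrac12\|x-p\|^2_{M^{-1}}\big\}\le\tO(n),\label{env}\\
\E_\pi V\le V_M(p),\qquad \E_\pi V\le V(0)+\E_\pi\ip{\nabla V(x)}x\le V(0)+n+\ip{\nabla V_M(p)}{\bar x}.\label{level}
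\end{gather}

Let $\nu_x$ be the law of $Z$ conditioned on success of the coin at $(x+Z)/2$. Sampling from $\nu_x$ takes at most two queries on average, since $K_1$ is known. It is $1$-strongly log-concave, with mean $-\nabla F(x)$, covariance $I-\nabla^2F(x)$, and relative entropy at most $F(x)$ with respect to the Gaussian. For $M=a\Sigma$ and $\eta=2/(ab^2)$, the \emph{walk} starts at $p$ and repeats
\[
x\leftarrow(1-\eta)x+\eta p+\eta bM\zeta,\qquad\zeta\sim\nu_x .
\]
After $\tO(1/\eta)$ steps, that is, $\tO(a)$ units, it returns its position $X$.

\begin{lemma}[Accuracy of the Walk]\label{walk}
Let $a\ge1$ and $I\preceq\Sigma\preceq(b/16)I$, with $a$ and $p$ polynomially bounded. Put
\[
\kappa_0=1+\tr(\Sigma-I)+(\tr M+\E_\pi V)/b+\|\nabla V_M(p)\|_M^2/b^2 .
\]
For some $\kappa=\tO(\kappa_0)$ the following hold.
\begin{itemize}
\item[(a)] $X$ can be coupled with $X'\sim\pi$ so that $\|X-X'\|^2_{M^{-1}}\le\kappa$ w.h.p.
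\item[(b)] The mean $\tilde g$ of $\hat g=M^{-1}(p-X)$ satisfies $V_M(p')\ge V_M(p)+\ip{\tilde g}{p'-p}-\kappa$ for all polynomially bounded $p'$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $y=M^{-1/2}x$, $c=M^{-1/2}p$, $c'=M^{-1/2}p'$ and $W(y)=V(x)$, so that $\nabla^2W\preceq bM$. By Talagrand's transport inequality a step can be written as
\[
y^+=y-\eta(\nabla W(y)+y-c)+\sqrt{2\eta}\,(Z+\varepsilon),
\]
where, given the past, $\E\varepsilon=0$ and $\E\|\varepsilon\|^2\le4F(x)+2\tr(\Sigma-I)$. Let $Y_t$ be the stationary Langevin diffusion for $W+\frac12\|\cdot-c'\|^2$, whose Brownian increment over this step $[0,\eta]$ is $\sqrt\eta Z$. Reversibility gives $\E\ip v{Y_t-Y_0}^2\le2t\|v\|^2$. Let a bar denote the average over $t\in[0,\eta]$, and put
\[
d=y-Y_0,\qquad e=d-(c-c'),\qquad r=Y_0-\overline{Y_t},\qquad v=\nabla W(y)-\overline{\nabla W(Y_t)}.
\]
Then $d^+=d-\eta(v+e+r)+\sqrt{2\eta}\,\varepsilon$. Let $D$ be the Bregman divergence of $W$, and $\bar D=\overline{D(y,Y_t)}$. The three-point identity and smoothness give
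\[
\ip dv\ge\bar D-\overline{D(Y_0,Y_t)},\qquad \|v\|^2\le2b\|M\|\bar D,\qquad \E D(Y_0,Y_t)\le\eta b\tr M=2\tr\Sigma/b .
\]
Also $2\ip de=\|d\|^2+\|e\|^2-\|c-c'\|^2$, and $\E\ip dr=\E\ip er$ since $\E r=0$. Expanding the square,
\[
\E\|d^+\|^2\le(1-\eta)\E\|d\|^2+\eta\,\E\big[\|c-c'\|^2-\tfrac12\|e\|^2-\bar D+32F(x)+C\kappa_0\big].
\]

First take $c'=c$, so $e=d$. We have $bF(x)=\bar D+\overline{W(Y_t)+\ip{\nabla W(Y_t)}{y-Y_t}}$, and integration by parts gives $\E\|\nabla W(Y_t)\|^2\le C(n+b\tr M+\|\nabla V_M(p)\|_M^2)$. Hence $33\E F(x)\le\E[\bar D+\frac12\|d\|^2]+C\kappa_0$. Unrolling the recursion over the $N$ steps of the walk yields $\sum_k\eta(1-\eta)^{N-1-k}\E F(x_k)\le C\kappa_0$. Inserting this into the recursion for general $c'$ gives $\E\|d_N\|^2\le\|c-c'\|^2+C\kappa_0$. By Jensen's inequality,
\[
\ip{\tilde g-\nabla V_M(p')}{p'-p}\le C\kappa_0 .
\]
Apply this at $p+t(p'-p)$, divide by $t$, and integrate from an inverse polynomial to $1$. This proves (b).

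For (a), compare steps from $x$ and $\tilde x$. The laws of $x+\zeta$ and $\tilde x+\tilde\zeta$ are linear tilts of one strongly log-concave law. By the transport and log-Sobolev inequalities their $W_2$ distance is at most $\|x-\tilde x\|$. Under the optimal coupling, expanding the square gives $\E\|\zeta-\tilde\zeta\|^2\le2\ip{x-\tilde x}{\nabla F(x)-\nabla F(\tilde x)}$. Since $\eta b\|M\|\le1/2$, a step contracts $W_2$ in the norm $\|\cdot\|_{M^{-1}}$ by $1-\eta$. The martingale method then shows that every $1$-Lipschitz function of $X$ is sub-Gaussian with variance proxy $C\|\Sigma\|\le C\kappa_0$. The same holds for $X'$, and $W_2^2(X,X')\le C\kappa_0$ by the case $c'=c$. So if $X$ lies in a set with probability at least $\delta$, then $X'$ is within $C\sqrt{\kappa_0\log(1/\delta)}$ of that set with probability $1-\delta$. Strassen's theorem gives the coupling.
\end{proof}

\begin{remark}\label{noise}
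By (a), $\hat g=\nabla V_M(p)+e+e'$, where $\|e'\|_M^2\le\kappa$ w.h.p.\ and $M^{1/2}e$ is centered and $1$-strongly log-concave. Thus $M^{1/2}e$ has Gaussian concentration and is dominated by $Z$ in the convex order \citep{Harge}. If $\tr\Sigma\le2n$ and $V_M(p)\le\tO(ab)$, then $\kappa\le\tO(a+\tr(\Sigma-I))$.
\end{remark}

\section{Adaptive Probing Algorithm}

The algorithm has four polylogarithmic parameters $1/\beta,\Lambda_1,\Lambda_2,\Lambda_3$. They are chosen in this order, each large compared with the hidden factors that depend only on its predecessors. The \emph{levels} are $H_0=\Lambda_2n^{3/5}$, $H_0/\beta$, $H_0/\beta^2,\ldots$, up to the first one above $2R$. Let $G$ be the smallest level above $n^{4/5}$.

Level $H$ stores an anchor $p_H$ and a list of pairs $(u_i,c_i)\in\mathbb{R}^n\times\mathbb{R}$, initially empty. Put
\[
\Sigma_H=I+\tfrac1{12}\sum_iu_iu_i^\top,\qquad|x|_H=\|x\|_{\Sigma_H^{-1}},\qquad\psi_H(x)=\min\{|x|_H^2/H,\ |x|_H\}.
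\]
The level is \emph{settled} if $|\mu-p_H|_H\le H$. The top level always is. The \emph{progress} of an experiment is
\[
\E\Big[\|\Delta\|^2/n+\sum_{H\text{ settled}}\psi_H(\Delta)\ \Big|\ \cF\Big].
\]
An experiment is \emph{productive} if its expected cost in units, given $\cF$, is at most $\Lambda_3$ times its progress. This can be decided without queries. The procedure \textsc{Settle} repeats the following steps, with a finite menu of experiments described below.
\begin{enumerate}
\item \textbf{Probe.} If some experiment on the menu is productive, run it.
\item \textbf{Commit.} Otherwise, let $H^+$ be the highest unsettled level and let $u=\delta/|\delta|_{H^+}$, where $\delta=\mu-p_{H^+}$. For each $H\le H^+$, set $p_H=\mu$ and append $(u,c)$ to its list, with $c$ estimated as in Lemma~\ref{measure}. We call this a commit of level $H^+$.
\item \textbf{Return} once no experiment is productive and every level is settled.
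\end{enumerate}
Let $A$ be the sum of the levels of all commits so far. Note that $\Sigma_H\succeq\Sigma_{H'}$ for $H\le H'$. Suppose $H'$ is settled at two times with no commit of level at least $H'$ in between. Then the displacement of $\mu$ between them has $|\cdot|_H$-norm at most $2H'$ for all $H\le H'$. In particular, at a commit,
\begin{equation}\label{lag}
|\mu-p_H|_H\le2H^+/\beta\qquad\text{for all }H\le H^+ .
\end{equation}

\paragraph{The potential.} Fix a level and drop its index. Let $V^+=V+\|\cdot\|^2/2n$, let $W=V^+_{HI}$ be its envelope, and put $M=H\Sigma$. Define
\begin{gather*}
\rho(\xi)=\frac H{24}\sum_i(\ip\xi{u_i}-c_i)^2,\qquad\Phi=(W^*+\rho)^*,\\
\xi_y=\nabla\Phi(y+\sigma HZ),\qquad\cR(y)=\E_Z\Phi(y+\sigma HZ)-\sigma^2Hn/2 .
\end{gather*}
The function $W^*+\rho$ has Hessian at least $M$, so $\nabla^2\Phi\preceq M^{-1}$. Let $g=\nabla\cR(p)=\E_Z\xi_p$. Then
\[
\cR(p)+\ip g{x^*-p}=\E_Z\big[\ip{\xi_p}{x^*+\sigma HZ}-W^*(\xi_p)-\rho(\xi_p)\big]-\sigma^2Hn/2 .
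\]
By \eqref{env}, $W^*(\xi)\ge\ip\xi{x^*}+\frac H2\|\xi\|^2-\tO(n)$. So the expectation is at most
\[
\tO(n)-\tfrac H2\|g\|^2+\E_Z\big[\ip{\xi_p-g}{\sigma HZ}-\tfrac12\|\xi_p-g\|_M^2\big]\le\tO(n)-\tfrac H2\|g\|^2+\tfrac{\sigma^2H}2\tr\Sigma^{-1}.
\]
Let $\tilde g$ be the mean of the estimator of $\xi_p$ in Lemma~\ref{measure}, taken over $Z$ and the walks. It satisfies $\|\tilde g-g\|_\Sigma\le\beta^2$. For a suitable $D_0=\tO(n)$ we obtain
\begin{equation}\label{pot}
\cP:=D_0-\cR(p)-\ip{\tilde g}{x^*-p}\ \ge\ \tfrac{\sigma^2H}2\tr(I-\Sigma^{-1})+\tfrac H2\|g\|^2 .
\end{equation}
A bound on $\cP$ therefore limits the number of dilated directions.

We also need the capped metrics $\bar\Sigma_H=(1+H/n)(\Sigma_H^{-1}+HI/n)^{-1}$, and we write $\bar\Sigma=\bar\Sigma_{H_0}$. An eigenvalue $1+t$ of $\Sigma_H$ becomes $1+t/(1+(1+t)H/n)\le1+\min\{t,n/H\}$. Hence $\tr(\bar\Sigma_H-I)\le\tr(\bar\Sigma-I)$, and one commit raises these traces by at most $n/H_0$. We \emph{abort} as soon as
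\[
A>\Lambda_1n,\qquad\tr(\bar\Sigma-I)>\Lambda_1n^{3/5},\qquad\text{or}\qquad\sum_H\E[\cP_H\mid\cF]>\Lambda_1n .
\]
We also abort if the posterior probability that some $c_i$ is inaccurate stops being polynomially small. By Doob's inequality, w.h.p.\ this never happens.

\begin{lemma}[Effect of a Commit]\label{move}
Let $H\le H^+$ and $|c-\E_Z\ip{\xi_\mu}u|\le\beta$. Mark by a prime the objects obtained after appending $(u,c)$, and put $\omega=\|\xi'_\mu-\xi_p\|_\Sigma$. Then $\omega\le\tO(H^+/H)$ w.h.p., and
\[
\cR'(\mu)-\cR(p)-\ip g{\mu-p}\ge\tfrac H8\E_Z\omega^2-\beta H^+ .
\]
\end{lemma}
\begin{proof}
Let $D=\cR(\mu)-\cR(p)-\ip g{\mu-p}$ and $\Gamma=\frac H{24}(\ip{\xi_\mu}u-c)^2$. Strong convexity of $W^*+\rho$ gives
\begin{gather*}
D\ge\tfrac12\E_Z\|\xi_\mu-\xi_p\|_M^2,\\
0\ge(\Phi'-\Phi)(\mu+\sigma HZ)\ge\tfrac12\|\xi'_\mu-\xi_\mu\|_M^2-\Gamma .
\end{gather*}
Since $|u|_H\le1$, the variable $\ip{\xi_y}u$ is a $1$-Lipschitz function of $Z$. So $\Gamma\le\tO(H)$ w.h.p. Together with $\|\xi_\mu-\xi_p\|_\Sigma\le|\mu-p|_H/H$ and \eqref{lag}, this bounds $\omega$. It remains to show $\E_Z\Gamma\le D/2+\beta H^+$. For $H<H^+$ this holds because $\E_Z\Gamma\le H\le\beta H^+$.

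For $H=H^+$ we have $\mu=p+\ell u$ with $\ell\ge H$. Let $k(t)=u^\top\nabla^2\cR(p+tu)u$, so that $D=\int_0^\ell(\ell-t)k(t)dt$. By the Poincar\'e inequality, $\ip{\xi_{p+tu}}u$ has variance at most $Hk(t)$. This is at most $4D/H$ for some $t\le H/2$. Moreover
\[
\E_Z\ip{\xi_\mu-\xi_{p+tu}}u^2\le\tfrac1H\E_Z\|\xi_\mu-\xi_{p+tu}\|_M^2\le2D/H .
\]
So $\ip{\xi_\mu}u$ has variance at most $12D/H$, as required.
\end{proof}

\begin{lemma}[Measuring a Level]\label{measure}
Before an abort, the following hold for the current state of a level and for its state after the next commit.
\begin{itemize}
\item[(a)] Given $Z$, one can compute $\hat\xi$ with $\|\hat\xi-\xi_p\|_\Sigma\le\beta^2$ w.h.p. Averaged over $Z$, the cost is $\tO(H)(1+\cP/n)$ units.
\item[(b)] At cost $\tO(H)$ one can compute a number $c$ that w.h.p.\ is as in Lemma~\ref{move}.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y\in\{p,\mu\}$ and $\hat y=y+\sigma HZ+\frac H{12}\sum c_iu_i$. Up to a constant, $\Phi(y+\sigma HZ)$ is the minimum over $z$ of $W(\hat y+(M-HI)^{1/2}z)+\frac12\|z\|^2$. This function of $z$ has Hessian between $I$ and $\Sigma$. So its minimum is within $\frac12\log\det\Sigma$ of $V^+_M(\hat y)$. As functions of $\hat y$, both have Hessian between $0$ and $M^{-1}$. Hence $\xi^\circ=\nabla V_M^+(\hat y)=M^{-1}(\hat y-\bar x)$ satisfies
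\[
\|\xi^\circ-\xi_y\|_M^2\le\log\det\Sigma\le\tO(n^{2/5}).
\]
Initially $\|\xi_p\|\le\tO(\sqrt n)$ w.h.p. By induction and Lemma~\ref{move}, all commits together add $\tO(A/H)$, so $\|\xi^\circ\|\le\tO(\sqrt n)$ throughout. Now \eqref{level} for $V^+$ and Lemma~\ref{smooth}(b) give $\|\bar x\|\le\tO(n)$ and $\E_\pi V\le\tO(n^{3/2})$.

The measure $\pi$ for $V^+$ is sampled by the walk for $V$ with matrix $(M^{-1}+I/n)^{-1}=\frac{Hn}{H+n}\bar\Sigma_H$. For this walk $\kappa\le\tO(n^{3/5}+Hh)$. By the choice of $\Lambda_2$, each output is w.h.p.\ within $\beta^2H/4$ of an exact sample in $|\cdot|_H$. For (b), average $\ip{M^{-1}(\hat y-X)}u$ over $\tO(1)$ draws of $Z$, with one walk each.

For (a), let $\tau=\tr(\Sigma^{-1}\Cov(\pi))$. Two pilot walks satisfy $|X_1-X_2|_H\ge\sqrt\tau-H$ w.h.p., by concentration. Let $\bar X$ be the average of $C\beta^{-4}(1+|X_1-X_2|_H^2/H^2)$ further walks. Then $\hat\xi=M^{-1}(\hat y-\bar X)$ has the stated accuracy, and its mean is that of a single walk. The cost is $\tO(H)(1+\E_Z\tau/H^2)$.

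The Jacobian of $\bar x$ in $Z$ is $\sigma\Cov(\pi)\Sigma^{-1}$. Gaussian integration by parts gives
\[
\E_Z\ip{\sigma Z}{\bar x}=\sigma^2\E_Z\tau,\qquad\E_Z\ip{\xi^\circ}{\bar x}\le\ip{\E_Z\xi^\circ}{\E_Z\bar x}+\sigma^2\E_Z\tau .
\]
By Fenchel's inequality and \eqref{level}, $2\sigma^2\E_Z\tau\le\E_ZV(\bar x)+Cn\le\E_Z\ip{\xi^\circ}{\bar x}+Cn$. Hence $\E_Z\tau\le\tO(n)(1+\|g\|)$. Since $H\ge n^{3/5}$, \eqref{pot} gives $n\|g\|/H^2\le\sqrt{H/n}\,\|g\|\le1+2\cP/n$.
\end{proof}

Whenever some level is unsettled, the menu contains a \emph{rehearsal} for each $H\le H^+$. It computes $c$, draws a fresh $Z$, and computes $\hat\xi'-\hat\xi$ for the proposed and the current state with this same $Z$. It does not change the state.

\begin{lemma}[Commits Are Cheap]\label{cheap}
At each commit, $\E[\cP'_H-\cP_H\mid\cF]\le5\beta H^+$ for every level $H$.
\end{lemma}
\begin{proof}
Call the left side $d$, and assume $d\ge0$ and $H\le H^+$. Lemma~\ref{move} and \eqref{lag} give
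\[
\cP'-\cP\le3\beta H^+-\tfrac H8\E_Z\omega^2-\ip{\tilde g'-\tilde g}{x^*-\mu}.
\]
Apply \eqref{identity} to the rehearsal. The last term contributes at most $\E[\omega'r\mid\cF]$, where $\omega'=\omega+2\beta^2\le\tO(H^+/H)$ and $r=|\Delta|_{H^+/\beta}$. Since $\omega'r\le\frac H{16}\omega'^2+\min\{4r^2/H,\omega'r\}$,
\[
d\le4\beta H^++\tO(H^+/H)\,\E[\psi_{H^+/\beta}(\Delta)\mid\cF].
\]
Level $H^+/\beta$ is settled, and the rehearsal is not productive. Its expected cost is $\tO(H)(1+d/n)$. Therefore $d\le4\beta H^++\tO(H^+)(1+d/n)/\Lambda_3$. As $H^+\le2R$, the claim follows for large $\Lambda_3$.
\end{proof}

The potentials must also start small. For $M\succeq aI$ define
\begin{equation}\label{phi}
\phi_Z(y)=V_M(y+\sigma MZ)-\tfrac{\sigma^2}2\|Z\|_M^2 .
\end{equation}
With $V^+$ in place of $V$ and $M=HI$, the mean of $\phi_Z$ is $\cR$ for an empty list. The \emph{starting experiment} draws $Z$ and estimates $\nabla\phi_Z(\mu)$ by one walk. Let $\tilde g$ be the mean of this estimate $\hat g$, and assume $\kappa\le n$.

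\begin{lemma}[Fresh Start]\label{start}
If the starting experiment is not productive, then $\E[\E_Z\phi_Z(\mu)+\ip{\tilde g}{x^*-\mu}\mid\cF]\ge-Cn$.
\end{lemma}
\begin{proof}
By \eqref{env}, $\phi_Z(y)-\ip{\sigma Z}y\ge-V^*(\sigma Z)$ for all $y$. Smoothness then gives $\E_Z\phi_Z(\mu)\ge\frac12\E_Z\|\nabla\phi_Z(\mu)-\sigma Z\|_M^2-Cn$. Apply \eqref{identity} to $\hat v=\hat g-\sigma Z$. We have $\ip{\hat v}\Delta\ge-\frac14\|\hat v\|_M^2-\|\Delta\|^2/a$ and $\E\|\hat v\|_M^2\le2\E\|\nabla\phi_Z(\mu)-\sigma Z\|_M^2+Cn$. Finally $\E[\|\Delta\|^2\mid\cF]\le an$, as the experiment is not productive.
\end{proof}

Before the first call to \textsc{Settle}, with no level counted as settled, we run starting experiments for the levels until none is productive. We then put all anchors at $\mu$.

\begin{theorem}[Travel of the Posterior Mean]\label{travel}
Let \textsc{Settle} be called repeatedly, with arbitrary experiments between the calls. Then $\E A\le\tO(n)$, the probability of an abort is at most $1/10$, and the total expected cost of the calls is $\tO(n)$ units.
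\end{theorem}
\begin{proof}
Evaluate everything at the end or at the abort. Lemmas~\ref{cheap} and \ref{start} give $\E\cP_H\le D_0+Cn+5\beta\E A$. A commit of level $H$ multiplies $\det\Sigma_H$ by $13/12$. Since $\Sigma_H$ is polynomially bounded, $\log\det\Sigma_H\le CL\tr(I-\Sigma_H^{-1})$. Summing \eqref{pot} over the $O(L)$ levels,
\[
\E A\le C\sigma^{-2}L^2\,(D_0+n+\beta\E A).
\]
Take $\beta$ to be a small multiple of $\sigma^2/L^2$. Then $\E A$ and all $\E\cP_H$ are $\tO(n)$.

Next fix a level $H$ and consider $\sqrt{H^2+|\mu-p_H|_H^2}-H\le2R$. Between resets of $p_H$ this is a submartingale. By \eqref{lag}, the resets lower it by at most $2A/\beta$ in total. Consider an interval between stopping times that starts with $H$ settled and contains no reset. Over such an interval it grows in expectation by at least a constant times $\E\psi_H(\delta)$, where $\delta$ is the displacement of $\mu$. So for any disjoint family of these intervals,
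\begin{equation}\label{huber}
\E\sum\psi_H(\delta)\le C(\E A/\beta+R)\le\tO(n).
\end{equation}
The total expected progress is thus $\tO(n)$, which bounds the cost of all productive experiments. The commits cost $\tO(A)$.

Finally, the vectors $u$ from commits of level at least $G$ span at most $A/G$ dimensions. At any other commit $|\delta|_G\le2G$, and the component of $u$ orthogonal to that span has length at most $|\delta|_G/H_0$. By interlacing, and by \eqref{huber} at level $G$ applied once for each lower level,
\[
\E\tr(\bar\Sigma-I)\le\frac n{H_0}\cdot\frac{\E A}G+\frac{G}{H_0^2}\,\tO(n)\le\tO(n^{3/5}).
\]
The bounds on $\E A$, $\E\cP_H$ and this trace do not depend on $\Lambda_1,\Lambda_2,\Lambda_3$. Markov's inequality and the choice of $\Lambda_1$ bound the probability of an abort.
\end{proof}

\section{Stochastic Convex Optimization}\label{sec:opt}

We will minimize $U$ by an accelerated method that steps toward $\mu$. Its error is governed by how strongly $\mu$ follows the noise in the gradients of $U$. To control this we add two kinds of experiments to the menu. Theorem~\ref{travel} is unaffected. A \emph{checkpoint} is a time at which \textsc{Settle} returns, and a point $y$ is \emph{low} if $V(y)\le C_1n$, where $C_1=2C_0+3$.

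\begin{lemma}[The Posterior Mean Stays Low]\label{low}
There is an experiment that is productive whenever $P(\mu\text{ is not low}\mid\cF)>1/n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{smooth}(c), $\tO(h^{-2})$ queries estimate $F(\mu)-F(0)$ to within $h$. Raise a flag if the estimate exceeds $(C_0+2)h$. W.h.p.\ the flag is raised if $\mu$ is not low, and only if $F(\mu)\ge(C_0+1)h$. If it is raised, form two independent averages $\bar\zeta,\bar\zeta'$ of $\tO(n/h^2)$ samples of $\nu_\mu$, each within $h/2$ of $-\nabla F(\mu)$. Put $\hat v=\bar\zeta/(h+\|\bar\zeta'\|)$, and put $\hat v=0$ if there is no flag.

Since $F\le C_0h$ on $x^*+\mathbb{B}$, a flag implies $\ip{-\nabla F(\mu)}{x^*-\mu}\ge h+\|\nabla F(\mu)\|$. Let $\vartheta$ be the conditional probability of a flag. By \eqref{identity}, $\E[\ip{\hat v}\Delta\mid\cF]\ge\vartheta/2$. As $\|\hat v\|\le2$, we get $\E[\|\Delta\|^2\mid\cF]\ge\vartheta/16$. The cost is $\tO(n^{-2}+\vartheta/n)$ units.
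\end{proof}

This experiment is always on the menu. After an abort, \textsc{Settle} runs only this experiment, until it is no longer productive.

For the second kind, let $a$ range over the powers of two in $[1,n^{2/5}]$. Let $\cR_a=\E_Z\phi_Z$, with $\phi_Z$ as in \eqref{phi} and $M=a\Sigma_G$. Let $\tilde g_a(y)$ be the mean of the one-walk estimate of $\nabla\phi_Z(y)$. The matrix $\Sigma_G-I$ has rank $\tO(n^{1/5})$ and trace $\tO(n^{1/5}R^2/G^2)=\tO(n^{3/5})$. By Lemma~\ref{smooth}(c) and Remark~\ref{noise}, these walks have $\kappa=\tO(n^{3/5})$ at posterior means. Put
\[
D_a(y,p)=\cR_a(y)-\cR_a(p)-\ip{\tilde g_a(p)}{y-p}\ge-\kappa,\qquad D=\sum_aD_a .
\]
When all levels are settled, the menu contains the starting experiment for each $a$. It also contains a \emph{comparison} for each $a$ and each of the last two checkpoints, provided $\Sigma_G$ has not changed since then. A comparison estimates $\nabla\phi_Z(\mu)-\nabla\phi_Z(p)$ with one $Z$ and two walks, where $p$ was the posterior mean at that checkpoint.

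Number the checkpoints from $0$. A \emph{pair} $(p,p')$ consists of the posterior means at checkpoints $k,k+1$ or at $2k,2k+2$. It is \emph{regular} if $\Sigma_G$ does not change in between and no abort has occurred.

\begin{lemma}[Divergence Along the Path]\label{bregman}
If there are $\tO(n^{2/5})$ checkpoints, then $\E\sum_{\text{regular}}D(p',p)\le\tO(n^{6/5})$.
\end{lemma}
\begin{proof}
Fix $a$ and a regular pair $(p,\mu)$. Let $v=\nabla\phi_Z(\mu)-\nabla\phi_Z(p)$. Lemma~\ref{walk} and smoothness give $D_a(\mu,p)\ge\frac14\E_Z\|v\|_M^2-2\kappa$. Also $\|v\|_M\le2G/\sqrt a$. By Remark~\ref{noise}, the comparison would return $v+e+e'$ with $\|e\|_{\bar\Sigma}^2\le\tO(n/a)$ and $\|e'\|^2\le4\kappa/a$ w.h.p. Since
\begin{equation}\label{cap}
\|x\|_{\bar\Sigma^{-1}}\le|x|_{H_0}+\sqrt{H_0/n}\,\|x\|,
\end{equation}
we obtain
\[
|\ip{v+e+e'}\Delta|\le\tfrac18\|v\|_M^2+\tfrac{2G}a\psi_G(\Delta)+\tO\big(\sqrt{n/a}\,|\Delta|_{H_0}+\sqrt{H_0/a}\,\|\Delta\|\big).
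\]
The comparison is not productive, so its progress is at most $a$. Hence the conditional mean of all terms but the first is $\tO(G+\sqrt{nH_0})=\tO(n^{4/5})$.

Let $T_a(y)=\cR_a(y)+\ip{\tilde g_a(y)}{x^*-y}\le\cR_a(x^*)+\kappa\le\tO(n)$. We have $T_a(\mu)-T_a(p)=D_a(\mu,p)+\ip{\tilde g_a(\mu)-\tilde g_a(p)}{x^*-\mu}$. By \eqref{identity},
\[
\E[T_a(\mu)-T_a(p)\mid\cF]\ge\tfrac12\E[D_a(\mu,p)\mid\cF]-\tO(n^{4/5}).
\]
By Lemma~\ref{start}, $\E[T_a(\mu)\mid\cF]\ge-Cn$ at every checkpoint before an abort. Sum separately along the two kinds of pairs. Each of the $\tO(n^{1/5})$ changes of $\Sigma_G$ costs $\tO(n)$, and the claim follows.
\end{proof}

\begin{lemma}[Response to Noise]\label{response}
Fix $f$, the matrix $\Sigma_G$, a low checkpoint mean $p$, and $\Sigma\succeq I$. Let $\theta$ be centered and $1$-strongly log-concave. W.h.p., for all low $y$, the vector $v=\Sigma^{-1/2}(y-p)$ satisfies
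\[
n^{-1/10}|\ip\theta v|\le D(y,p)+\tO(n^{4/5})(1+\|v\|/H_0).
\]
\end{lemma}
\begin{proof}
Let $\Gamma_a(y)=\E_Z\Cov(\pi)$ for the measure $\pi$ that defines $\phi_Z(y)$. As a function of $\sigma$, $\cR_a(y)$ is concave with derivative $-\sigma\tr\Gamma_a(y)$. It is at most $V(y)+\tO(n)$ at $\sigma$, and at least $-Cn$ at $2\sigma$. So $\tr\Gamma_a(y)\le\tO(n+V(y))$. Consequently $\nabla^2\cR_a(y)\succeq I/2a$ on a subspace of codimension at most
\[
k_a=\operatorname{rank}(\Sigma_G-I)+2\tr\Gamma_a(y)/a .
\]
Define
\[
\Omega(v)=\sum_a(D_a(y,p)+\kappa)+\tfrac12n^{-2/5}\|v\|^2+\log\big(1+e^{V(y)-C_1n}\big)\ge0 .
\]
Its Hessian has at most $k_a$ eigenvalues below $1/2a$, and none below $n^{-2/5}$. Therefore
\[
\tr(\nabla^2\Omega(v))^{-1}\le2n+\sum_a2ak_a\le\tO(n+\Omega(v)).
\]
Let $t=n^{-1/10}$ and $v_Z=\nabla\Omega^*(tZ)$. Gaussian integration by parts gives
\[
\E\,\Omega^*(tZ)=t^2\E\tr(\nabla^2\Omega(v_Z))^{-1}-\E\,\Omega(v_Z)\le\tO(n^{4/5}).
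\]
The function $\theta\mapsto\sup_{\|v\|\le H_0}\{\pm t\ip\theta v-\Omega(v)\}$ is convex and $tH_0$-Lipschitz. By convex domination and concentration it is $\tO(n^{4/5})$ w.h.p. This proves the claim for $\|v\|\le H_0$. For a longer $v$, apply it to $H_0v/\|v\|$ and use the convexity of $V$ and of $D(\cdot,p)$.
\end{proof}

We can now state the method. Let $\lambda=n^{-2/5}$. Call \textsc{Settle} and set $z=\mu$. Each round starts at a checkpoint, and fixes $M=n^{-1/5}\bar\Sigma$, $J=U_M$ and $y=(1-\lambda)z+\lambda\mu$.
\begin{enumerate}
\item Estimate $\nabla J(y)$ by one walk. Call \textsc{Settle}, and let $\mu'$ be the new mean.
\item Estimate $\nabla J(y)$ again, with the same $y$ and $M$. Call \textsc{Settle}, and let $\mu''$ be the new mean.
\item \emph{Accept} the round if no abort occurred by the end of step 1 and $\|\mu'-\mu\|_{\bar\Sigma^{-1}}\le3H_0$. In that case set $z=y+\lambda(\mu'-\mu)$.
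\end{enumerate}
Within a round, $\bar\Sigma$ denotes its value at the start. We stop after $N=\lceil CL/\lambda\rceil$ accepted rounds, after a round with an abort, or after $\tO(n^{2/5})$ rounds in all. Step 2 is there to control the bias caused by rejecting rounds.

\begin{theorem}[Bound on the Number of Noisy Queries]\label{main}
For every convex body $K\subset\mathbb{R}^n$ and $\epsilon\in(0,1)$, there is a randomized algorithm that makes $\tO(n^{13/5}\epsilon^{-2})$ queries and returns $\hat x\in K$ with $\E f(\hat x)-\inf_Kf\le\epsilon$, for every convex $f:K\to[0,1]$.
\end{theorem}
\begin{proof}
\emph{Cost.} The coarse map and all calls to \textsc{Settle} cost $\tO(n^3/h^2)=\tO(n^{13/5}\epsilon^{-2})$ in expectation. A walk for $U(s\,\cdot)$ has $a=n^{-1/5}/s^2=n^{1/5}$. It costs $\tO(n^{11/5}\epsilon^{-2})$, and there are $\tO(n^{2/5})$ of them. By Lemma~\ref{smooth}(c) and Remark~\ref{noise}, these walks have $\kappa=\tO(n^{3/5})$.

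\emph{Lengths.} A round has the pairs $(\mu,\mu')$, $(\mu,\mu'')$ and $(\mu',\mu'')$. For each, let $r=\|p'-p\|_{\bar\Sigma^{-1}}$. If $H^+$ is the highest level committed in a round without abort, then $|p'-p|_{H_0}\le2H^+/\beta$. If there is no commit, then $|p'-p|_{H_0}\le2H_0$. In an aborted round $r\le2R$. By \eqref{cap}, Theorem~\ref{travel} and orthogonality of martingale increments,
\begin{equation}\label{length}
\E\sum r\le\tO(n).
\end{equation}
A rejected round contains an abort or a commit, or has $\|\mu'-\mu\|^2>nH_0$. So the expected number of rejections is $\tO(n/H_0)$. With a suitable limit on the number of rounds, $N$ rounds are accepted with probability at least $0.8$.

\emph{Noise.} Write the two estimates as $\tilde g+\chi$ and $\tilde g+\chi'$, where $\tilde g$ is their mean given $f$ and the past. Put
\[
E=\lambda\big(|\ip\chi{\mu'-\mu}|+|\ip\chi{\mu''-\mu}|+|\ip{\chi'}{\mu''-\mu'}|\big).
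\]
We claim that $\E\sum E\le\tO(n)$. In each term, the noise is drawn after the first checkpoint of its pair. By Remark~\ref{noise} it equals $M^{-1/2}\theta$, with $\theta$ centered and $1$-strongly log-concave, plus a vector of $M$-norm at most $2\sqrt\kappa$. The latter contributes at most $2\lambda n^{1/10}\sqrt\kappa\,r=\tO(r)$. For the former there are three cases.
\begin{itemize}
\item The pair is regular and both ends are low. Lemma~\ref{response} gives $n^{-1/5}D(p',p)+\tO(n^{3/5}+r)$.
\item The pair is not regular and both ends are low. This happens $\tO(n^{1/5})$ times. Both ends lie in $CS$ by Lemma~\ref{smooth}(b), so the contribution is $\tO(\lambda n^{1/10}R)=\tO(n^{7/10})$.
\item One end is not low. This has probability at most $2/n$, and the contribution is $\tO(n^{6/5})$.
\end{itemize}
Lemma~\ref{bregman} and \eqref{length} prove the claim.

\emph{One round.} By \eqref{env}, $J(x^*)\le\bar J$ for a constant $\bar J=\tO(n)$. Apply Lemma~\ref{walk}(b) at $z$ and at $x^*$, with weights $1-\lambda$ and $\lambda$, and then use the smoothness of $J$. In an accepted round the new point $z'$ satisfies
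\[
J(z')-\bar J\le(1-\lambda)(J(z)-\bar J)+\lambda\ip{\tilde g}{\mu'-x^*}+2\kappa+9\lambda^2n^{1/5}H_0^2 .
\]
The last two terms are $\tO(n^{3/5})$. Let $\iota$ be the indicator of acceptance, and condition on the history at the start of the round. Both $\iota$ and $\tilde g+\chi$ are known when the mean is $\mu'$, and $\chi$ is centered given $f$. Hence
\[
\E\,\iota\ip{\tilde g}{\mu'-x^*}=\E\,\iota\ip\chi{x^*-\mu'}=-\E\,\iota\ip\chi{\mu'-\mu}-\E(1-\iota)\ip\chi{x^*-\mu}.
\]
The difference $\chi-\chi'$ is known when the mean is $\mu''$, and $\chi'$ is centered given $f$ and step 1. Hence
\[
\E(1-\iota)\ip\chi{x^*-\mu''}=\E(1-\iota)\ip{\chi'}{x^*-\mu''}=-\E(1-\iota)\ip{\chi'}{\mu''-\mu'}.
\]
Together these give $\lambda\E\,\iota\ip{\tilde g}{\mu'-x^*}\le\E E$.

\emph{Summation.} The matrix $M$ only grows, and $U_M-\frac12\log\det M$ decreases in $M$. So the changes of $M$ raise $J$ by $\tO(n)$ in total. After $k$ accepted rounds, give $J(z)-\bar J$ the weight $(1-\lambda)^{N-k}\le1$. The weighted quantity starts below $1$. By the two previous steps, its expected total increase is $\tO(n)$. Since $J\ge0$, Markov's inequality shows that the final point has $J(z)\le\tO(n)$ with probability at least $0.7$.

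\emph{Output.} On this event, \eqref{env} gives a point with $U\le\tO(n)$ within distance $\sqrt{2\|M\|J(z)}=\tO(n^{3/5})$ of $z$. Now let $F(x)=\frac\epsilon nU(sx)$, with its measures $\nu_x$. Starting at $z/s$, repeat $x\leftarrow x+\gamma\zeta$ with $\zeta\sim\nu_x$ and $\gamma=\epsilon/n$. Since $\E\zeta=-\nabla F(x)$ and $\E\|\zeta\|^2\le n+2F(x)$, the standard bound for stochastic gradient descent shows that the average of $\E F$ over $T$ steps is
\[
\tO\Big(\epsilon+\frac{n^{6/5}}{s^2\gamma T}\Big).
\]
This is $\tO(\epsilon)$ for $T=\lceil n^{13/5}\epsilon^{-2}\rceil$. Return $\hat x=s(x+\zeta)\in K_1$ at a uniformly random step. Relative entropy is nonnegative, so $\E\log(q^*/q(\hat x))\le\E F(x)$. Thus $\E f(\hat x)-f^*\le\tO(\epsilon)$ on the same event.

Stopping the procedure at a large multiple of its expected cost leaves a constant probability of error $\tO(\epsilon)$ under every prior. The reductions of Section 2 finish the proof.
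\end{proof}

\begin{remark}
The remaining factor $n^{1/10}$ is the square root of the loss $n^{1/5}$ in Lemma~\ref{bregman}, where the functions $\cR_a$ vary by only $\tO(n)$ on low points. Our probes also need $H_0\ge n^{3/5}$. We do not know whether the exponent $5/2$ is attained on every convex body.
\end{remark}

\end{document}
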